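# THE ERROR THRESHOLD FOR COMMON ZEROS OF INVERSE STRONGLY-MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two or more $\alpha$-inverse strongly-monotone mappings of an infinite-dimensional Hilbert space have a common zero of norm at most $M$, and their values are computed with errors of norm at most $\delta$. We ask how large $\delta$ may be if some method, with a number of evaluations fixed in advance, is to find a point within distance $\rho$ of an $\epsilon$-zero of each mapping. For $\ell=\alpha\epsilon+\rho<M/2$ we prove that the threshold lies between $\epsilon\ell/(M+2\ell)$ and $\epsilon\ell/(M-\ell)$. Hence no change of algorithm, even a randomized one, removes the condition $\delta=O(\epsilon^2)$ from a recent theorem of Zaslavski. In $\mathbb R^d$, for $\rho\le\epsilon$ and $\epsilon\ge3\delta$, the threshold can be crossed. The optimal number of evaluations then grows like $(M\delta/\epsilon^2)^{d-1}$, up to a logarithm and constants depending on $d$, $\alpha$ and the number of mappings. For residuals of metric projections, every $\epsilon>2\delta$ is attainable in every dimension.

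**Keywords.** Common zero, computational error, Hilbert space, lower bound, variational inequality.

## 1. Introduction

Takahashi and Toyoda [11] introduced an iteration for finding a fixed point of a nonexpansive mapping which also solves a variational inequality with an inverse strongly-monotone mapping. Zaslavski studied it with computational errors, first for one variational inequality [12] and then for finite families of variational inequalities and fixed point problems [13]. In [13, Section 6] he obtains a point within distance $\epsilon$ of the $\epsilon$-solutions of every member of the family, provided that the errors are at most a constant multiple of $\epsilon^2$. The same relation between error and accuracy appears in the regularized methods of Le, Mordukhovich and Théra [5]. For a single mapping better behaviour is known. Lee [6, Theorem 2] bounds the residual of an inexact dual Halpern iteration for one nonexpansive mapping after $K$ steps by $O(\kappa/K+\delta\log K)$, where $\kappa$ is an a priori constant from his standing assumption. This suggests a question about the passage from [12] to [13]: is the loss of half of the accurate digits a defect of the iteration, or is it the price of asking for a *common* solution?

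We show that it is the price of a common solution, and we determine that price. In infinite dimension the largest admissible error is asymptotic to $\epsilon(\alpha\epsilon+\rho)/M$ as $(\alpha\epsilon+\rho)/M\to0$. Here $\epsilon$ bounds the residuals and $\rho$ bounds the distance to the sets of approximate solutions (Corollary 5.2). The obstruction is already present for two gradients of convex functions and, when $\rho=0$, for two affine mappings. Up to a factor of two it is present for one gradient and an exactly known hyperplane, which is an instance of the problem of [11]. Section 6 finds the exponent of the cost of crossing the threshold in $\mathbb R^d$. Section 7 shows that families of metric projections are free of the obstruction.

The model of computation goes back to Nemirovsky and Yudin [7]. The idea of using errors to conceal a direction in a space of large dimension appears in the lower bounds of Singer and Vondrák [10] and Risteski and Li [9] for convex minimization with inexact function values. Our positive results use the relaxation step of Agmon [1] and cuts through centerpoints [8]. The inner iteration of Section 7 is the Douglas–Rachford iteration for a point and a convex set (compare [3]), used for approximate separation in the spirit of [4]. We know of no earlier lower bound, valid for all methods, on the accuracy of common zeros computed with bounded errors.

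## 2. Preliminaries

Throughout, $H$ is a real separable Hilbert space and $B(x,r)$ is the closed ball with center $x$ and radius $r$. Fix $\alpha,M,\delta,\epsilon>0$, $\rho\ge0$ and an integer $m\ge2$, and put
$$\ell=\alpha\epsilon+\rho.$$
A mapping $F:H\to H$ is *$\alpha$-inverse strongly monotone* if
$$\langle F(x)-F(y),x-y\rangle\ge\alpha\|F(x)-F(y)\|^2,\qquad x,y\in H. \tag{2.1}$$
In that case $F$ is $\alpha^{-1}$-Lipschitz and $I-\alpha F$ is nonexpansive. Put
$$Z_\epsilon(F)=\{z\in H:\ \|F(z)\|\le\epsilon\}.$$

A *problem* consists of mappings $F_1,\dots,F_m$ satisfying (2.1) with a common zero $u\in B(0,M)$, together with computed versions $\tilde F_i$ such that
$$\|\tilde F_i(x)-F_i(x)\|\le\delta,\qquad x\in H.$$
A point $x$ is an *$(\epsilon,\rho)$-solution* if
$$\operatorname{dist}(x,Z_\epsilon(F_i))\le\rho,\qquad i=1,\dots,m.$$

A *method with $N$ calls* successively chooses an index $i$ and a point $x$ and receives $\tilde F_i(x)$. After at most $N$ calls it returns a point. Its choices are arbitrary Borel functions of the earlier answers and of a random seed, and they are defined for all sequences of answers. The methods constructed below are deterministic, and they also work if the errors change from call to call.

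To compare with [13], take the domain and all constraint sets there equal to $H$. Then the set $S_\epsilon(F,H)$ of [13] is $Z_\epsilon(F)$, so the points produced by [13, Theorem 6.1] are $(\epsilon,\epsilon)$-solutions. A step $x-\lambda\tilde F(x)$ with $0<\lambda\le b$ has error at most $b\delta$. Hence our lower bounds apply in the setting of [13], with error level $b\delta$.

Conversely, let $F$ be $\alpha'$-inverse strongly monotone on $H$, let $K$ be nonempty, closed and convex, and let $0<\lambda\le2\alpha'$. Then $I-P_K(I-\lambda F)$ satisfies (2.1) with $\alpha=1/2$, and its zeros solve the variational inequality for $(F,K)$. Thus Sections 5 and 6 cover constrained problems, with accuracy measured by this residual.

We need four standard facts. See [2] for the first two and [8] for the third. The fourth follows by comparing volumes.

**Lemma 2.1.**

1. *Let $\phi:H\to\mathbb R$ be convex and continuous. For each $x$ there is exactly one $g$ with $g\in\partial\phi(x-\alpha g)$. The mapping $x\mapsto g$ satisfies (2.1), is the gradient of a convex function, and vanishes at the minimizers of $\phi$.*
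2. *If $C$ is closed and convex and $u\in C$, then $\langle x-P_Cx,P_Cx-u\rangle\ge0$ for all $x$.*
3. *The convex hull of a nonempty finite set $W\subset\mathbb R^d$ contains a point $x$ such that every closed half-space containing $x$ contains at least $|W|/(d+1)$ points of $W$.*
4. *Every subset of a ball of radius $M$ in $\mathbb R^d$ contains an $a$-net with at most $(1+2M/a)^d$ points.*

We shall also use the following observation. If $\|\nu\|=1$ and $\langle\nu,x-u\rangle\ge h>0$, then
$$\|x-h\nu-u\|^2\le\|x-u\|^2-h^2. \tag{2.2}$$

## 3. Auxiliary Results

**Lemma 3.1.** *Let $\kappa>0$ and $0<\sigma<\epsilon/2$. Suppose that $g,v,z\in H$ satisfy*
$$\langle g,z\rangle\ge\kappa\|g\|^2,\qquad\|v-g\|\le\sigma,\qquad\|v\|>\epsilon-\sigma.$$
*Then*
$$\Big\langle\frac v{\|v\|},z\Big\rangle\ge\frac{\kappa\epsilon(\epsilon-2\sigma)-\sigma\|z\|}{\epsilon-\sigma}.$$

*Proof.* The first hypothesis says that $\|2\kappa g-z\|\le\|z\|$. Hence $\|2\kappa v-z\|\le\|z\|+2\kappa\sigma$. Squaring and dividing by $4\kappa\|v\|$ gives
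$$\Big\langle\frac v{\|v\|},z\Big\rangle\ge\kappa\|v\|-\frac{\kappa\sigma^2+\sigma\|z\|}{\|v\|}.$$
The right side increases with $\|v\|$, so we may replace $\|v\|$ by $\epsilon-\sigma$. ∎

The next proposition provides the test on which Sections 5 and 6 are built.

**Proposition 3.2.** *Let $\delta\le\sigma<\epsilon/2$, and let the integer $n\ge1$ satisfy*
$$2M\epsilon\ell^{-1}(\rho/\ell)^n\le\sigma-\delta. \tag{3.1}$$
*There is a test with $mn$ calls which, at any point $x\in B(u,2M)$, either certifies that $x$ is an $(\epsilon,\rho)$-solution or produces a unit vector $\nu$ with*
$$\langle\nu,x-u\rangle\ge\frac{(\epsilon-2\sigma)\ell-\sigma\|x-u\|}{\epsilon-\sigma}. \tag{3.2}$$

If $\rho=0$, one may take $\sigma=\delta$ and $n=1$. In general, (3.1) holds for every $\sigma>\delta$ once $n$ is large enough.

*Proof.* Put $\lambda=\rho/\epsilon$, $\kappa=\alpha+\lambda=\ell/\epsilon$ and $q=\lambda/\kappa=\rho/\ell<1$. For each $i$ the mapping
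$$\Psi_i(v)=\kappa^{-1}\big(\lambda v+\alpha F_i(x-\lambda v)\big)=\kappa^{-1}\big(x-(I-\alpha F_i)(x-\lambda v)\big)$$
is $q$-Lipschitz. Its fixed point $g_i$ satisfies
$$g_i=F_i(x-\lambda g_i). \tag{3.3}$$
Applying (2.1) to $x-\lambda g_i$ and $u$, we get
$$\langle g_i,x-u\rangle\ge\kappa\|g_i\|^2. \tag{3.4}$$
In particular, $\|g_i\|\le2M/\kappa$.

Starting from $0$, iterate $\Psi_i$ $n$ times with $\tilde F_i$ in place of $F_i$, and call the result $v_i$. Each step has error at most $\alpha\delta/\kappa=(1-q)\delta$. Therefore, by (3.1),
$$\|v_i-g_i\|\le q^n\|g_i\|+\delta\le\sigma.$$

If $\|v_i\|\le\epsilon-\sigma$ for all $i$, then $\|g_i\|\le\epsilon$ for all $i$. By (3.3), the point $x-\lambda g_i$ belongs to $Z_\epsilon(F_i)\cap B(x,\rho)$, so $x$ is an $(\epsilon,\rho)$-solution. Otherwise choose $i$ with $\|v_i\|>\epsilon-\sigma$ and put $\nu=v_i/\|v_i\|$. Now (3.2) follows from (3.4) and Lemma 3.1. ∎

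For the lower bounds we write $H=Y\oplus\mathbb R$, with points $(y,t)$.

**Lemma 3.3.** *Let $\tau>0$ and $w\in Y$, and put*
$$r_0=\alpha\delta+\epsilon\tau/\delta,\qquad\chi(t)=\min\{\epsilon,\max\{0,(\tau-t)/\alpha\}\}.$$
*There is a gradient $F_w$ of a convex function which satisfies (2.1), vanishes at $(w,0)$, and is given by*
$$F_w(y,t)=\Big(\delta\frac{y-w}{\|y-w\|},\,-\chi(t)\Big)\qquad\text{whenever }\|y-w\|\ge r_0. \tag{3.5}$$
*Moreover, if $\|y-w\|\ge r_0+\rho$ and $t\le\tau-\ell$, then $\operatorname{dist}((y,t),Z_\epsilon(F_w))>\rho$.*

*Proof.* Define
$$\psi(y,t)=\delta\|y-w\|+\epsilon\max\{\tau-t,0\}-\epsilon\tau,\qquad\phi=\max\{\psi,0\}.$$
Let $F_w$ be the mapping associated with $\phi$ in Lemma 2.1(1). Since $\psi(w,0)=0$, the point $(w,0)$ minimizes $\phi$ and is a zero of $F_w$.

Suppose that $\|y-w\|\ge r_0$. Let $g$ be the right side of (3.5), and put $p=(y',t')=(y,t)-\alpha g$. The vector $y'-w$ is a positive multiple of $y-w$, and its norm is at least $\epsilon\tau/\delta$. Hence $\psi(p)\ge0$. For the last coordinate there are three cases:

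- if $t\le\tau-\alpha\epsilon$, then $\chi(t)=\epsilon$ and $t'\le\tau$;
- if $\tau-\alpha\epsilon\le t\le\tau$, then $0\le\chi(t)\le\epsilon$ and $t'=\tau$;
- if $t\ge\tau$, then $\chi(t)=0$ and $t'\ge\tau$.

In each case $g\in\partial\psi(p)$. Since $\phi\ge\psi$ with equality at $p$, we have $g\in\partial\phi(p)$. This proves (3.5).

Under the hypotheses of the last assertion, (3.5) shows that $\|F_w\|=(\epsilon^2+\delta^2)^{1/2}$ throughout $B((y,t),\rho)$. As $F_w$ is Lipschitz, $\|F_w\|>\epsilon$ on a concentric ball of larger radius. ∎

The last lemma is a version of the centerpoint theorem for a region which contains a half-ball and a cone, but not a whole half-space.

**Lemma 3.4.** *For each $d\ge1$ there is $c_d\in(0,1)$ with the following property. Let $W\subset B(0,M)\subset\mathbb R^d$ be finite and nonempty, and let $s>0$. Then there is $x\in B(0,M)$ such that, for every unit vector $\nu$, at least $c_d(1+M/s)^{1-d}|W|$ points $z\in W$ satisfy one of the conditions*

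(a) $\langle\nu,z-x\rangle\ge0$ *and* $\|z-x\|\le s$;

(b) $\langle\nu,z-x\rangle\ge\|z-x\|/2$.

*Proof.* Let $\mathcal E$ be a $1/4$-net of the unit sphere with at most $J=9^d$ points. For each $e\in\mathcal E$, partition $B(0,M)\cap e^\perp$ into at most $K=(1+32M/s)^{d-1}$ sets of diameter at most $s/8$. Call their preimages under the orthogonal projection onto $e^\perp$ the *$e$-tubes*.

Put $q=\lceil|W|/(JK)\rceil$. For every $e$ and every $e$-tube, mark $q-1$ points of $W$ in that tube with the largest values of $\langle e,\cdot\rangle$, or all of them if there are fewer. At most $JK(q-1)<|W|$ points are marked, so some $x_0\in W$ is unmarked. For each $e$, the $e$-tube containing $x_0$ contains at least $q$ points $z\in W$, counting $x_0$, with
$$\langle e,z-x_0\rangle\ge0. \tag{3.6}$$

Suppose first that $W\cap B(x_0,s/2)$ has at least $q/2$ points. Apply Lemma 2.1(3) to this set to obtain $x$. Then $x\in B(x_0,s/2)\cap B(0,M)$, and for every $\nu$ at least $q/(2d+2)$ points satisfy (a).

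Otherwise take $x=x_0$. Given $\nu$, choose $e\in\mathcal E$ with $\|e-\nu\|\le1/4$. More than $q/2$ of the points in (3.6) satisfy $\|z-x\|>s/2$. For these points, the component of $z-x$ orthogonal to $e$ has norm at most $s/8<\|z-x\|/4$. Hence $\langle e,z-x\rangle\ge\frac34\|z-x\|$, and (b) follows.

Thus $c_d=[(2d+2)9^d32^{d-1}]^{-1}$ has the required property. ∎

## 4. Errors above the Threshold

In the first construction one mapping pushes upward and the other pushes downward. Away from the common zero, its position is betrayed only by a horizontal component of norm $\delta$, and the errors erase that component.

**Theorem 4.1.** *Let $k$ be an integer with $1\le k\le\dim H-1$, and put*
$$r=\rho+\alpha\delta+\epsilon\ell/\delta. \tag{4.1}$$
*For every method with $N$ calls there is a problem, consisting of gradients of convex functions, on which the method returns an $(\epsilon,\rho)$-solution with probability at most*
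$$(N+1)(r/M)^k.$$
*With $2r$ in place of $r$, this remains true if $F_2=\alpha^{-1}(I-P_E)$ for a hyperplane $E$ known to the method, $F_i=0$ for $i>2$, and only $F_1$ is computed with errors.*

*Proof.* Take $\tau=\ell$ in Lemma 3.3, so that $r=r_0+\rho$. Let $Q(y,t)=(y,-t)$. For $w\in Y$ with $\|w\|\le M$, put
$$F_1=F_w,\qquad F_2=QF_wQ,\qquad F_i=\tilde F_i=0\quad(i>2).$$
These are gradients of convex functions, satisfy (2.1), and vanish at $u=(w,0)$. For $\|y-w\|\ge r_0$, define
$$\tilde F_1(y,t)=(0,-\chi(t)),\qquad\tilde F_2(y,t)=(0,\chi(-t)). \tag{4.2}$$
At all other points let the computed values be exact. By (3.5) the errors are at most $\delta$.

Consider the *reference run* of the method, in which every call to the first two mappings is answered by (4.2) and every other call by $0$. It produces at most $N+1$ points $(y_j,t_j)$, the last of which is the output. These points depend on the seed but not on $w$.

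Suppose that
$$\|y_j-w\|\ge r\quad\text{for all }j. \tag{4.3}$$
By induction on the calls, the run on the problem with parameter $w$ coincides with the reference run. Let $x=(y,t)$ be the output. If $t\le0$, Lemma 3.3 gives $\operatorname{dist}(x,Z_\epsilon(F_1))>\rho$. If $t\ge0$, the same lemma applied to $Qx$ gives $\operatorname{dist}(x,Z_\epsilon(F_2))>\rho$. Hence the method fails whenever (4.3) holds.

Now choose $w$ uniformly from the ball of radius $M$ about the origin in a $k$-dimensional subspace of $Y$, independently of the seed. For every fixed $y\in Y$, the probability that $\|y-w\|<r$ is at most $(r/M)^k$. So (4.3) is violated with probability at most $(N+1)(r/M)^k$. By Fubini's theorem, this bound holds for some fixed $w$.

For the second assertion take $\tau=2\ell$ and $E=Y\times\{0\}$, so that $F_2(y,t)=(0,t/\alpha)$. Answer the calls to $F_2$ exactly, also in the reference run. If $\operatorname{dist}((y,t),Z_\epsilon(F_2))\le\rho$, then $t\le\ell=\tau-\ell$, and Lemma 3.3 applies to $F_1$. Since now $r_0+\rho\le2r$, the preceding argument goes through with $2r$. ∎

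Each mapping in this construction is easy on its own: $\|F_w(y,\tau)\|=\delta$ whenever $\|y-w\|\ge r_0$. The difficulty lies in treating both at the same point.

In infinite dimension the obstruction does not need nonlinearity.

**Theorem 4.2.** *Let $H$ be infinite-dimensional, $\alpha\delta\le M$ and*
$$\epsilon<(M\delta/\alpha)^{1/2}.$$
*For every method with $N$ calls and every $p>0$ there is a problem, consisting of affine mappings, on which the method returns an $(\epsilon,0)$-solution with probability less than $p$.*

*Proof.* Choose $\mu$ with
$$\alpha^2\epsilon^2/M^2<\mu<\alpha\delta/M, \tag{4.4}$$
and put $\theta=(\mu-\mu^2)^{1/2}$. Let $(e_j)$ be an orthonormal sequence in $Y$. For a fixed $j$, write $s=\langle y,e_j\rangle$ and define
$$F_\pm(y,t)=\alpha^{-1}\big(\mu(s-M)e_j,\ t/2\pm\theta(s-M)\big).$$
Both mappings vanish at $(Me_j,0)$. The linear part $A$ of $\alpha F_\pm$ satisfies
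$$\langle A(y,t),(y,t)\rangle-\|A(y,t)\|^2=t^2/4,$$
so (2.1) holds. We take these two mappings as $F_1,F_2$, and let the others be zero and computed exactly.

Consider the reference answers
$$\alpha^{-1}(0,\ t/2\mp\theta M), \tag{4.5}$$
which do not depend on $j$. They differ from $F_\pm(y,t)$ by a vector of norm $\alpha^{-1}(\mu^2(s-M)^2+\theta^2s^2)^{1/2}$. Also,
$$\max_\pm\|F_\pm(y,t)\|\ge\alpha^{-1}\sqrt\mu\,|s-M|.$$
By (4.4) there is $s_0>0$, independent of $j$, such that for $|s|\le s_0$ the first quantity is at most $\delta$ and the second exceeds $\epsilon$. Let $\tilde F_\pm$ be given by (4.5) when $|s|\le s_0$, and be exact otherwise.

As in Theorem 4.1, the method fails if all points $(y,t)$ of its reference run satisfy $|\langle y,e_j\rangle|\le s_0$. For each seed this holds for all large $j$, by Bessel's inequality. By dominated convergence, its probability tends to one as $j\to\infty$. ∎

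## 5. Errors below the Threshold

We now match the bound of Theorem 4.1 by a method whose cost does not depend on the dimension.

**Theorem 5.1.** *Suppose that*
$$\delta\le\sigma<\frac{\epsilon\ell}{M+2\ell}$$
*and that $n$ satisfies (3.1). Put*
$$h=\frac{\epsilon\ell-\sigma(M+2\ell)}{\epsilon-\sigma}.$$
*Starting from $x_0=0$, apply the test of Proposition 3.2 at $x_j$. Stop if it certifies $x_j$, and otherwise put $x_{j+1}=x_j-h\nu$. This method returns an $(\epsilon,\rho)$-solution after at most $mn(1+M^2/h^2)$ calls.*

*Proof.* The hypotheses give $\sigma<\epsilon/2$ and $h>0$. If $\|x_j-u\|\le M$ and the method does not stop at $x_j$, then (3.2) gives $\langle\nu,x_j-u\rangle\ge h$. By (2.2) and induction,
$$\|x_j-u\|^2\le M^2-jh^2$$
for every iterate. Hence the method stops at an index $j\le M^2/h^2$, and Proposition 3.2 certifies its output. ∎

If $\sigma$ is at most half of $\epsilon\ell/(M+2\ell)$, then $h\ge\ell/2$, and $1+4M^2/\ell^2$ tests suffice.

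Let $\delta_*$ be the supremum of the error levels $\delta$ for which, for some $N$, a method with $N$ calls returns an $(\epsilon,\rho)$-solution of every problem with probability at least $1/2$.

**Corollary 5.2.** *If $H$ is infinite-dimensional and $\ell<M/2$, then for every $m\ge2$,*
$$\frac{\epsilon\ell}{M+2\ell}\le\delta_*\le\frac{\epsilon\ell}{M-\ell}.$$

*Proof.* The first inequality follows from Theorem 5.1. For the second, let $\delta>\epsilon\ell/(M-\ell)$. This number is less than $\epsilon$, and decreasing $\delta$ only shrinks the class of problems, so we may assume that $\delta\le\epsilon$. Then (4.1) gives $r\le\ell+\epsilon\ell/\delta<M$. Let $k\to\infty$ in Theorem 4.1. ∎

For the criterion $\rho=\epsilon$ of [13], we obtain
$$\delta_*=(1+\alpha)\frac{\epsilon^2}{M}\,(1+O(\ell/M)).$$
For $\rho=0$ and $\alpha\delta\le M$, Theorems 4.2 and 5.1 show that the infimum of the attainable residuals in infinite dimension lies between
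$$\sqrt{M\delta/\alpha}\qquad\text{and}\qquad\sqrt{M\delta/\alpha}+2\delta.$$

## 6. Finite-Dimensional Spaces

In $\mathbb R^d$, Theorem 4.1 with $k=d-1$ gives a lower bound with exponent $d-1$. The next result shows that this exponent is exact. Only calls are counted, and we make no claim about the arithmetic work.

**Theorem 6.1.** *Let $H=\mathbb R^d$ and $\delta\le\sigma\le\epsilon/3$, and let $n$ satisfy (3.1). There is a deterministic method which returns an $(\epsilon,\rho)$-solution of every problem after at most*
$$mn\left[1+\frac d{c_d}\Big(1+\frac{8\sigma M}{\epsilon\ell}\Big)^{d-1}\ln\Big(1+\frac{12M}{\ell}\Big)\right]$$
*calls, where $c_d$ is the constant of Lemma 3.4.*

Suppose that $d\ge2$, $\epsilon\ge3\delta$ and $\rho\le\epsilon$. Theorem 6.1 applied to $(\epsilon,0)$-solutions, with $\sigma=\delta$ and $n=1$, shows that
$$m\left[1+\frac d{c_d}\Big(1+\frac{8M\delta}{\alpha\epsilon^2}\Big)^{d-1}\ln\Big(1+\frac{12M}{\alpha\epsilon}\Big)\right]$$
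calls suffice. On the other hand, (4.1) gives $r\le\frac43(1+\alpha)\epsilon^2/\delta$. By Theorem 4.1, success with probability $1/2$ on every problem requires
$$N+1\ge\frac12\Big(\frac{3M\delta}{4(1+\alpha)\epsilon^2}\Big)^{d-1}.$$
For fixed $d$, $m$ and $\alpha$, the two bounds differ only by a constant and a logarithmic factor once $M\delta/\epsilon^2$ is large.

*Proof of Theorem 6.1.* Put
$$\theta=\frac\sigma{\epsilon-\sigma}\le\frac12,\qquad s=\frac{\epsilon\ell}{8\sigma}.$$
Since $\theta\le3\sigma/(2\epsilon)$, we have
$$\theta s<\ell/4. \tag{6.1}$$

The method maintains a finite set $W\subset B(0,M)$. Initially $W$ is an $\ell/6$-net of this ball with at most $(1+12M/\ell)^d$ points. Fix $z_*\in W$ with $\|z_*-u\|\le\ell/6$.

In each round, choose $x$ by Lemma 3.4 and apply the test of Proposition 3.2. This is allowed because $\|x-u\|\le2M$. If the test certifies $x$, return it. Otherwise, delete from $W$ every point $z$ with
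$$\langle\nu,x-z\rangle<\ell/4-\theta\|x-z\|. \tag{6.2}$$

The point $z_*$ is never deleted. Indeed, (3.2) gives
$$\langle\nu,x-u\rangle\ge(1-\theta)\ell-\theta\|x-u\|\ge\ell/2-\theta\|x-u\|,$$
and therefore
$$\langle\nu,x-z_*\rangle\ge\ell/2-(1+\theta)\ell/6-\theta\|x-z_*\|\ge\ell/4-\theta\|x-z_*\|.$$

A point satisfying condition (a) of Lemma 3.4 satisfies (6.2) by (6.1). A point satisfying (b) does so because $\theta\le1/2$. Consequently, each unsuccessful round multiplies $|W|$ by at most $1-c\le e^{-c}$, where $c=c_d(1+M/s)^{1-d}$. Since $W$ stays nonempty, there are at most $c^{-1}d\ln(1+12M/\ell)$ such rounds. ∎

## 7. Families of Metric Projections

Finally we consider $F_i=I-P_{C_i}$, for which $\alpha=1$ and $\|F_i(x)\|=\operatorname{dist}(x,C_i)$. The iteration of [13] still loses half of the digits in this case. For two lines through the origin at an acute angle $\vartheta$, errors of size $\delta=M(1-\cos\vartheta)$ can keep the alternating projections at norm $M$. Each iterate is then at distance $(2M\delta-\delta^2)^{1/2}$ from one of the lines.

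Here, however, the loss can be avoided. A projection computed at a distant point reveals a normal direction with small relative error.

**Theorem 7.1.** *Let $C_1,\dots,C_m\subset H$ be closed convex sets with a common point $u\in B(0,M)$, and let $F_i=I-P_{C_i}$. Suppose that $\epsilon>2\delta$, and put*
$$\gamma=\frac{\epsilon-2\delta}3,\qquad n_1=\Big\lceil\frac{\epsilon^2+M\delta}{\gamma^2}\Big\rceil.$$
*There is a deterministic method which, after at most $mn_1(1+M^2/\gamma^2)$ calls, returns a point $x$ with $\operatorname{dist}(x,C_i)\le\epsilon$ for all $i$.*

The linear dependence on $\delta$ is optimal. If $\|w\|=\delta\le M$, the sets $\{w\}$ and $\{-w\}$ both admit the computed projection $0$, and no point is at distance less than $\delta$ from both.

*Proof of Theorem 7.1.* Put $\eta=\delta+2\gamma<\epsilon$ and $L=(\epsilon^2+M\delta)/\gamma$, so that $L/n_1\le\gamma$. Let $\|x-u\|\le M$, and fix $i$. Compute
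$$\xi_0=0,\qquad\xi_k=\tilde F_i(x+\xi_{k-1}),\quad k=1,\dots,n_1.$$
With $p_k=P_{C_i}(x+\xi_{k-1})$, we have
$$\xi_k-\xi_{k-1}=x-p_k+\zeta_k,\qquad\|\zeta_k\|\le\delta. \tag{7.1}$$

Suppose first that
$$\|\xi_k\|\le L+k\eta,\qquad k=1,\dots,n_1. \tag{7.2}$$
The mean of the points $p_k$ belongs to $C_i$. Averaging (7.1) therefore gives
$$\operatorname{dist}(x,C_i)\le\|\xi_{n_1}\|/n_1+\delta\le\gamma+\eta+\delta=\epsilon.$$

Otherwise let $k$ be the first index violating (7.2). Then
$$\|\xi_k\|>L,\qquad\|\xi_{k-1}\|<\|\xi_k\|-\eta. \tag{7.3}$$
Put $\Delta=\xi_k-\xi_{k-1}$. By Lemma 2.1(2) and (7.1),
$$0\le\langle\xi_k-\zeta_k,p_k-u\rangle=\langle\xi_k-\zeta_k,\ x-u-\Delta+\zeta_k\rangle.$$
It follows that
$$\langle\xi_k,x-u\rangle\ge\langle\xi_k,\Delta\rangle-\langle\zeta_k,\Delta\rangle+\|\zeta_k\|^2-\delta\|\xi_k\|-\delta M.$$
We have $2\langle\xi_k,\Delta\rangle=\|\xi_k\|^2-\|\xi_{k-1}\|^2+\|\Delta\|^2$ and $\frac12\|\Delta\|^2-\langle\zeta_k,\Delta\rangle+\|\zeta_k\|^2\ge0$. Together with (7.3), these relations yield
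$$
\begin{aligned}
\langle\xi_k,x-u\rangle&\ge\tfrac12\big(\|\xi_k\|^2-\|\xi_{k-1}\|^2\big)-\delta\|\xi_k\|-\delta M\\
&\ge2\gamma\|\xi_k\|-\tfrac12\eta^2-\delta M\ \ge\ \gamma\|\xi_k\|.
\end{aligned}
$$
Thus $\nu=\xi_k/\|\xi_k\|$ satisfies $\langle\nu,x-u\rangle\ge\gamma$.

Start from $x=0$ and perform this computation for every $i$. If (7.2) holds for all $i$, return $x$. Otherwise replace $x$ by $x-\gamma\nu$ and repeat. By (2.2), the inequality $\|x-u\|\le M$ is preserved and there are at most $M^2/\gamma^2$ replacements. ∎
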